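# Community Detection in Dense Scale-free Networks: A Hardness Threshold for Maximizing Modularity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dinh and Thai gave approximation algorithms for maximizing modularity in power-law networks with exponent $\gamma>1$ and left smaller exponents open. We treat the range $0<\gamma\le1$ for simple graphs with $\lfloor e^\alpha/k^\gamma\rfloor$ vertices of each degree $k$. Approximability changes at a critical exponent $\gamma_c$, with $0.520<\gamma_c<0.525$. Below $\gamma_c$ there is a polynomial-time approximation scheme. At and above $\gamma_c$ a factor $O(\log n)$ is achievable, but some fixed power of $\log n$ is not, unless NP has quasi-polynomial-size circuits. For rational $\gamma$ there is no fully polynomial scheme unless P = NP. The threshold comes from a dichotomy for dense degree sequences that converge at a polynomial rate to a suitably bounded positive density. For each such family, modularity either has an approximation scheme or is as hard to approximate, under nonuniform reductions, as quadratic programming over the cube.

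**Index Terms**—Community structure, modularity, power-law networks, hardness of approximation, degree sequences.

## 1 Introduction

Communities in a network are often found by maximizing modularity, which compares the edges inside each community with the number expected from the degrees alone. The problem is NP-hard [3], so it is natural to ask how much a known degree distribution helps.

Dinh and Thai [1] studied this question in the power-law model $P(\alpha,\gamma)$ of Aiello, Chung and Lu [2]. They obtained a constant approximation factor for $\gamma>2$ and a logarithmic factor for $1<\gamma\le2$. They left $\gamma<1$ as an open problem and pointed to the density of these networks as the obstacle.

In this paper we determine how far their guarantees extend. There is a constant $\gamma_c\in(0.520,0.525)$ with the following properties.

- For $\gamma_c\le\gamma\le1$, their logarithmic guarantee still holds. Improving it by more than a constant factor amounts to doing the same for MaxQP, the maximization of a zero-diagonal quadratic form over the cube. In particular, a power of $\log n$ is unavoidable unless NP has quasi-polynomial-size circuits. The reduction from MaxQP uses advice in general, but needs none for rational $\gamma>\gamma_c$.
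- For $0<\gamma<\gamma_c$, there is a polynomial-time approximation scheme (PTAS).
- For rational $\gamma\in(0,1]$, it is NP-hard to reach a fraction $1-n^{-1/8}$ of the maximum modularity.

The natural way to build a hard instance is to perturb the null model $k_ik_j/2m$. This fails for every $\gamma\le1$, because the null model has entries larger than one. We perturb instead a matrix with the right row sums and only one positive eigenvalue. The threshold is the point at which such a matrix first fits into $[0,1]$. At the threshold itself there is no uniform slack, and a separate convexity argument shows that there is still room for a hard instance.

**Related work.** DasGupta and Desai [4] proved APX-hardness for complements of cubic graphs and gave an additive approximation scheme for dense graphs. Our PTAS uses their method. Dinh, Li and Thai [5] ruled out every multiplicative factor, unless P = NP, when weights or parallel edges are allowed. Their paper also uses signed copies of variables and mixtures with the null model, as we do. Neither hardness result concerns simple power-law graphs. The additive guarantees in [6], [7] give no ratio when the optimum is small.

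Agdur, Kamčev and Skerman [8] bounded modularity from below in terms of the degrees of sparse graphs. Graphs with zero or small modularity are studied in [9], [10], and modularity of graph limits in [11]. The degree-repair bound inside Lemma 3 is due to Gishboliner [12]; we include a short proof.

**Organization.** Section 2 gives the preliminaries. Section 3 proves the dichotomy for dense degree sequences. Section 4 applies it to power-law networks and locates the threshold. Section 5 concludes.

## 2 Maximizing Modularity

All graphs are simple and undirected. A graph has $n$ vertices, $m$ edges, adjacency matrix $A$ and degree vector $k=(k_i)$. The volume of a vertex set is the sum of its degrees. With $B=A-kk^T/2m$, the modularity of a division $\mathcal C$ is

$$Q(\mathcal C)=\frac1{2m}\sum_{i,j}B_{ij}\delta_{ij},$$

where $\delta_{ij}$ indicates that $i$ and $j$ share a community. Its maximum is $Q_{\rm opt}$. A vector $x\in\{\pm1\}^n$ defines a division with modularity $Q(x)=x^TBx/4m$. To approximate *within a factor* $R\ge1$ is to find a solution worth at least $1/R$ of the optimum.

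Merging the communities of $\mathcal C$ at random into $\ell$ groups gives expected modularity $(1-1/\ell)Q(\mathcal C)$; see [1], [4]. The method of conditional expectations makes this deterministic. Also, rounding coordinates independently to signs gives

$$x^TBx\le4mQ_{\rm opt}+\max_ik_i\qquad\text{for all }x\in[-1,1]^n, \tag{1}$$

because only the diagonal terms change in expectation, and $\sum_i|B_{ii}|\le\max_ik_i$.

MaxQP is the problem of maximizing $\xi^TC\xi$ over $\xi\in\{\pm1\}^N$, where $C$ is symmetric with zero diagonal. By multilinearity, a point of $[-1,1]^N$ can be rounded without loss. We use three known results.

**Lemma 1:**

(a) [13] MaxQP can be approximated within $O(\log N)$ in polynomial time.

(b) [14] There is $c_0>0$ such that approximating MaxQP within $(\log N)^{c_0}$ is NP-hard under quasi-polynomial-time reductions.

(c) [15], [16] Fix $\ell$ and $\epsilon>0$. Given an $N\times N$ matrix $C$ with entries in $[-1,1]$, one can maximize $\sum C_{pq}\delta_{pq}$ over partitions into at most $\ell$ classes, up to an additive $\epsilon N^2$, in polynomial time.

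**Dense families.** Let $\rho$ be a measurable function on $(0,1]$ with $\rho_0\le\rho(t)\le\rho_1/t$ for positive constants $\rho_0,\rho_1$. Put $M=\int_0^1t\rho(t)\,dt$, and let $\pi$ be the probability measure $t\rho(t)\,dt/M$.

A *dense family with density $\rho$* is a set of graphic degree sequences, each with a scale $\Delta$, in which every large integer occurs as a scale. We require that $1\le k_i\le\Delta$, that $n\le\Delta^{1+o(1)}$, and that for some constant $c\in(0,1/2]$,

$$\Delta^{-2}\sum_{i:\,k_i\le s\Delta}k_i=\int_0^st\rho(t)\,dt+O(\Delta^{-c})\quad\text{uniformly in }s\in[0,1]. \tag{2}$$

Asymptotic statements refer to $n\to\infty$, and constants may depend on the family. The networks of the family are all graphs with these degree sequences. Note that $2m\sim M\Delta^2$ and $n=\Omega(\Delta)$.

Sort the vertices by increasing degree, and divide $(0,1]$ into consecutive intervals $J_i$ with $\pi(J_i)=k_i/2m$. An interval of length $l$ has $\pi$-measure $\Omega(l^2)$, so (2) gives

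$$|t-k_i/\Delta|=O(\Delta^{-c/2})\qquad\text{for }t\in J_i. \tag{3}$$

## 3 A Dichotomy for Dense Networks

Fix a dense family. We define one number that decides its approximability, then give the algorithms, and then prove the lower bound.

### 3.1 The Height of a Degree Distribution

A *configuration* is a measurable map $\beta$ from $(0,1]$ to the unit ball of $\ell^2$. It is *balanced* if $\int\beta\,d\pi=0$. Its *height* is the essential supremum of

$$W(s,t)=\frac{st}{M}\bigl(1-\langle\beta(s),\beta(t)\rangle\bigr).$$

Let $\kappa$ be the infimum of the heights of balanced configurations. For balanced $\beta$, the function $W$ is a nonnegative edge density with the prescribed degrees whose modularity form is negative semidefinite. Taking $\beta=0$ shows that $\kappa\le1/M$.

We also need a finite version. Put $t_p=p/r$ and $w_p=\pi((t_{p-1},t_p])>0$. Let $\kappa_r$ be the least $\tau$ for which there are vectors $\beta_1,\dots,\beta_r$ in the unit ball of $\mathbb R^r$ with $\sum_pw_p\beta_p=0$ and

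$$1-\langle\beta_p,\beta_q\rangle\le\frac{M\tau}{t_pt_q}\qquad\text{for all }p,q. \tag{4}$$

In terms of the Gram matrix, this is a semidefinite program.

**Lemma 2:** $\kappa\le\kappa_r\le\kappa+4/(Mr)$.

*Proof:* A finite solution is a step configuration of height at most $\tau$. Conversely, average a balanced configuration of height $\tau$ over the $r$ cells. The averages satisfy $t_{p-1}t_{q-1}(1-\langle\beta_p,\beta_q\rangle)\le M\tau$. The bracket is at most $2$, and $t_pt_q-t_{p-1}t_{q-1}\le2/r$. ∎

### 3.2 Approximation Algorithms

**Theorem 1:** If $\kappa>1$, modularity maximization has a PTAS on the family.

*Proof:* We first show that $Q_{\rm opt}$ is bounded away from zero on large networks. Suppose that it tends to zero along a sequence. Define $U(s,t)=2mA_{ij}/(k_ik_j)$ on $J_i\times J_j$, so that $\iint U\,d\pi\,d\pi=1$. For $|f|\le1$, let $x_i$ be the $\pi$-average of $f$ on $J_i$. By (1),

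$$\iint f(s)f(t)\,(U(s,t)-1)\,d\pi\,d\pi=\frac{x^TBx}{2m}\le o(1).$$

Fix $r$ and average $U$ over the $r\times r$ grid. These matrices are nonnegative and bounded, so they have a limit point $(U_{pq})$. By the last display, $(1-U_{pq})$ is positive semidefinite. It is therefore the Gram matrix of vectors in the unit ball with weighted sum zero.

Since $A_{ij}\le1$, (3) gives $t_{p-1}t_{q-1}U_{pq}\le M$. As in Lemma 2, $\kappa_r\le1+4/(Mr)$. This holds for every $r$, contradicting $\kappa>1$.

It now suffices to achieve additive error $O(\epsilon)$. Vertices of degree at most $\epsilon\Delta$ have volume $O(\epsilon m)$. Since $\sum_j|B_{ij}|\le2k_i$, their rows and columns contribute $O(\epsilon)$ to the modularity of any division. There are $O(\Delta/\epsilon)$ other vertices, and the entries of $B$ are bounded. Apply Lemma 1(c) to these vertices with $\lceil1/\epsilon\rceil$ classes and accuracy $\epsilon^3$. By random merging, the limit on the number of classes costs at most $\epsilon$. ∎

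The Modularity Bisection algorithm of [1] sets the diagonal of $B$ to zero and calls a MaxQP algorithm. To analyze it we must show that the diagonal is negligible. We use the familiar device of fixing most signs at random and letting the remaining vertices respond.

**Theorem 2:** On every dense family, a MaxQP algorithm with factor $R(n)=O(\log n)$ gives factor $(2+o(1))R(n)$ for modularity. In particular, Modularity Bisection achieves $O(\log n)$.

*Proof:* By (2), the vertices of degree at most $\Delta^{1-c/3}$ have volume $\Omega(\Delta^{5/3})$. Choose among them a set $S$ of volume between $\Delta^{3/2}$ and $2\Delta^{3/2}$. Then

$$\sum_{i\in S}\sqrt{k_i}\ge\Delta^{1+c/6},\qquad \lambda:=\frac{\operatorname{vol}(S)^2}{2m}=O(\Delta).$$

Let $T=4mQ_{\rm opt}+\Delta$, and let $d_i$ be the number of neighbors of $i$ in $S$. Applying (1) to the indicator of $S$ gives $\sum_{i\in S}d_i\le T+\lambda$. Hence $x^TBx\ge-T-2\lambda$ for every $x\in[-1,1]^n$ supported on $S$.

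Let $y$ be zero on $S$ and have independent random signs elsewhere, so that $\mathbb E\,y^TBy\ge-\Delta$. For $i\in S$ and every neighbor $j$ of $i$, we have $B_{ij}\ge1/2$. Khintchine's inequality gives

$$\mathbb E|(By)_i|\ge\sqrt{(k_i-d_i)/8}\ge(\sqrt{k_i}-d_i)/\sqrt8.$$

Set $x_i=\operatorname{sign}(By)_i$ on $S$ and $x_i=0$ elsewhere. Applying (1) to $x+y$ and taking expectations,

$$T\ge-\Delta-T-2\lambda+(\Delta^{1+c/6}-T-\lambda)/\sqrt2.$$

Thus $mQ_{\rm opt}=\Omega(\Delta^{1+c/6})$.

Some division into two communities has modularity at least $Q_{\rm opt}/2$. Deleting the diagonal raises the quadratic form on $\{\pm1\}^n$ by a constant in $[0,\Delta]$. So the algorithm's output $x$ satisfies $4mQ(x)\ge2mQ_{\rm opt}/R-\Delta$, and the last term is negligible. ∎

### 3.3 Networks with Prescribed Degrees

The reductions first build a matrix of edge densities. The next lemma turns it into a simple graph with exactly the required degrees.

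**Lemma 3:** Let $k$ be a graphic sequence, and let $n^{-1/4}\le\epsilon\le1$. Let $F$ be a rational symmetric matrix with entries in $[0,1+\epsilon]$ and $\|F\mathbf 1-k\|_1\le\epsilon n^2$. In deterministic polynomial time one can find a graph with degrees $k$ such that

$$|x^T(A-F)x|\le20\sqrt\epsilon\,n^2\qquad\text{for all }x\in[-1,1]^n.$$

*Proof:* Include each pair $i<j$ independently with probability $\min(F_{ij},1)$. Let $A'$ be the adjacency matrix of the resulting graph $G'$, and let $X=A'-\mathbb EA'$. Only closed walks with no edge used exactly once contribute to $\mathbb E\operatorname{tr}X^4$, so this expectation is at most $2n^3$. By conditional expectations we find $G'$ with $\|X\|\le2n^{3/4}$. Then

$$|x^T(A'-F)y|\le5\epsilon n^2\qquad\text{for all }x,y\in[-1,1]^n.$$

In particular, $f:=\|A'\mathbf 1-k\|_1\le6\epsilon n^2$.

Let $G$ be a graph with degrees $k$ that differs from $G'$ in the fewest edges. Finding it is a minimum-weight degree-constrained subgraph problem, which reduces to weighted matching. We show that the two graphs differ in at most $3n\sqrt f$ edges, by a count familiar from unit-capacity flows [18].

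Color the edges of $G\setminus G'$ red and those of $G'\setminus G$ blue. There is no closed alternating trail, since switching along it would preserve the degrees of $G$ and bring it closer to $G'$. Pairing red with blue edges at each vertex therefore splits the colored edges into $f/2$ alternating trails.

Orient each trail. Represent a red step from $u$ to $v$ by an arc $u^+\to v^-$, and a blue step by $u^-\to v^+$. This digraph has $2n$ nodes and no parallel arcs. It is acyclic, because a cycle would give a closed alternating trail.

Number the nodes in topological order, and let the length of an arc be the difference of its end numbers. Each trail has total length at most $2n$, so all lengths sum to at most $nf$. At most $n\sqrt f$ arcs are longer than $\sqrt f$, and there are at most $2n\sqrt f$ others.

The total error is thus at most $5\epsilon n^2+6n\sqrt f\le20\sqrt\epsilon\,n^2$. ∎

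### 3.4 Hardness of Approximation

To encode an arbitrary matrix, we need many vertex groups whose mutual edge densities can move both up and down. The next lemma provides room to move down, even when $\kappa=1$.

**Lemma 4:** Define $t_*$ by $\pi((t_*,1])=1/4$. If $\kappa\le1$, there are a balanced configuration of height at most $1$ and a constant $a>0$ such that

$$1-\langle\beta(s),\beta(t)\rangle\ge a(s-t)^2\qquad\text{for almost all }s,t>t_*. \tag{5}$$

*Proof:* If $\kappa<1$, multiply a balanced configuration of height below $1$ by a constant slightly less than $1$. So assume $\kappa=1$, which implies $M\le1$.

*A finite extremal problem.* Fix $r\ge8/M$ and $\tau\in[1/2,\kappa_r)$. Among vectors in the unit ball satisfying (4), choose those that minimize $\|\sum_pw_p\beta_p\|$. The minimum is positive because $\tau<\kappa_r$. Let $e$ be the unit vector in the direction of the sum, and put $g_p=\langle\beta_p,e\rangle$. By minimality, no feasible small move of a single $\beta_p$ along a segment can decrease $g_p$. This has two consequences.

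First, if $t_p\le M/4$, the constraints (4) involving $p$ hold automatically. Hence $g_p=-1$.

Second, (4) is affine in each of the two points $(1/t_p,\beta_p)$ and $(1/t_q,\beta_q)$. It therefore holds between any two points of the convex hull of all $r$ points. If $1/t_q=\theta/t_p+(1-\theta)/t_{p'}$ with $0\le\theta\le1$, we may thus move $\beta_q$ towards $\theta\beta_p+(1-\theta)\beta_{p'}$. It follows that $g_p$ is a convex function of $1/t_p$.

Since $g_p\ge-1$ and $g_1=-1$, convexity makes $g_p$ nondecreasing in $p$. For $t_p\ge t_*$ we then have $0<\sum_qw_qg_q\le\frac34g_p+\frac14$, so $g_p>-1/3$.

Choose a node $t_o\in[M/8,M/4]$. For $t_*\le t_p<t_q$ we have $t_o<t_p$, and convexity gives

$$\frac{g_q-g_p}{1/t_p-1/t_q}\ge\frac{g_p+1}{1/t_o-1/t_p}\ge\frac23t_o\ge\frac M{12}.$$

As $1/t_p-1/t_q\ge t_q-t_p$, we obtain

$$1-\langle\beta_p,\beta_q\rangle\ge\tfrac12\|\beta_p-\beta_q\|^2\ge\frac{M^2}{288}(t_p-t_q)^2. \tag{6}$$

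*Passing to the limit.* Let $K$ be a Gram matrix attaining $\kappa_r$, and let $\theta=\tau/\kappa_r$. The Gram matrix $\theta K+(1-\theta)\mathbf 1\mathbf 1^T$ is feasible at height $\tau$, and its weighted sum has squared norm $1-\theta$. So our minimum tends to zero as $\tau\uparrow\kappa_r$. By compactness, some balanced solution of height $\kappa_r$ satisfies (6).

Regard these solutions as step kernels, and take a weak limit point $K_\infty$ in $L^2(\pi\otimes\pi)$ as $r\to\infty$. It is positive semidefinite, is bounded by $1$, and has integral zero. Pointwise linear inequalities survive weak limits. Since $\kappa_r\to1$, the kernel $K_\infty$ satisfies the height bound and (5).

Finally, write $K_\infty=\sum_j\lambda_j\phi_j\otimes\phi_j$ and set $\beta=(\sqrt{\lambda_j}\phi_j)_j$. For every interval $J$,

$$\sum_j\lambda_j(\operatorname{avg}_J\phi_j)^2=\operatorname{avg}_{J\times J}K_\infty\le1.$$

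Lebesgue differentiation gives $\|\beta\|\le1$ almost everywhere, so $\beta$ is the required configuration. ∎

**Lemma 5:** Suppose $\kappa\le1$. Let $N$ be large, and take a sequence of the family with scale $\Delta=N^{\lceil35/c\rceil}$. There are vectors $\beta_i$ in the unit ball with $\sum_ik_i\beta_i=0$, disjoint vertex sets $S_1,\dots,S_N$ of a common size $h=\Theta(\Delta/N)$, and a number $\eta=\Theta(N^{-2})$ such that the matrix

$$F^0_{ij}=\frac{k_ik_j}{2m}\bigl(1-\langle\beta_i,\beta_j\rangle\bigr)$$

has entries in $[0,1+O(\Delta^{-c/2})]$, and has entries in $[2\eta,1-2\eta]$ between distinct sets $S_p$. If $\kappa<1$, these objects can be computed from the degree sequence and its scale in polynomial time.

*Proof:* Take $\beta$ from Lemma 4, and let $\beta_i$ be its $\pi$-average on $J_i$. The weighted sum is zero, and the first bound on the entries follows from (3).

Let $\Sigma\subset\mathbb R\times\ell^2$ be the support of the law of $(t,\beta(t))$ under $\pi$. Regard $W$ as a continuous function of two points of $\mathbb R\times\ell^2$. Then $W\le1$ on $\Sigma\times\Sigma$.

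Take $z,z'\in\Sigma$ with distinct first coordinates $u\sqrt M$ and $u'\sqrt M$, both larger than $t_*$. If $W(z,z)=W(z',z')=1$, then $u,u'\ge1$ and

$$W(z,z')\ge uu'-\sqrt{(u^2-1)(u'^2-1)}>1,$$

because $(uu'-1)^2-(u^2-1)(u'^2-1)=(u-u')^2$. This is impossible. Hence one of the two points has an open neighborhood $O$ such that $W$ is bounded away from $1$ on $O\times O$, and first coordinates in $O$ exceed $t_*$ by a fixed amount.

Call vertex $i$ *good* if $(k_i/\Delta,\beta_i)\in O$. The step function with this value on $J_i$ converges in $L^2(\pi)$ to $(t,\beta(t))$. So the good vertices have volume $\Omega(m)$, and there are $\Theta(\Delta)$ of them. Between good vertices, $F^0$ is bounded away from $1$.

List the good vertices in order, form $2N$ consecutive groups of size $h=\Theta(\Delta/N)$, and keep every second group. The intervals of each discarded group have total measure $\Omega(1/N)$. They have total length $\Omega(1/N)$ as well, since $\pi$ has bounded density. By (5), $F^0_{ij}=\Omega(N^{-2})$ between distinct kept groups.

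Now suppose $\kappa<1$. Fix $r$ with $\kappa_r<1$, shrink a finite solution slightly, and fix a sufficiently close rational approximation to it. Give vertex $i$ the vector of the cell containing $k_i/\Delta$, and subtract the degree-weighted mean. By (2), this mean is as small as we wish for a close enough approximation and large $\Delta$. All norms and all entries of $F^0$ then stay bounded away from $1$. Any $N$ disjoint groups of $h$ vertices of degree at least $\Delta/2$ will do. ∎

---

**Algorithm 1.** Solving MaxQP with a modularity algorithm

1. Scale the input so that $\max|C_{pq}|=1$. Take $k,F^0,S_p,h,\eta$ from Lemma 5.
2. For each $p$, choose a vector $\sigma_p$, equal to $\pm1$ on $S_p$ and zero elsewhere, with $\bigl\|\sum_i\sigma_p(i)\,(1,\,k_i\beta_i/\Delta)\bigr\|^2\le2h$.
3. Put $F=F^0+\eta\sum_{p,q}C_{pq}\sigma_p\sigma_q^T$. Build a graph from $F$ by Lemma 3, with $\epsilon=\Delta^{-c/3}$.
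4. Run the modularity algorithm. Merge its communities into a division $x\in\{\pm1\}^n$ with at least half the modularity.
5. Put $\xi_p=\sigma_p^Tx/h$, and round $\xi$ to signs without loss.

---

**Theorem 3:** Suppose $\kappa\le1$, and let $R(n)=O(\log n)$ be nondecreasing. A polynomial-time algorithm with factor $R(n)$ for modularity on the family gives a polynomial-time algorithm with factor $3R(N^{D})$ for MaxQP, for a constant $D$. This algorithm uses polynomial-size advice that depends only on $N$. No advice is needed if $\kappa<1$ and a sequence of each large integer scale $\Delta$ can be computed in time $\Delta^{O(1)}$.

*Proof:* We analyze Algorithm 1 for large $N$; small instances are solved exactly. Let $\mathrm{opt}\ge2$ be the optimum of the scaled instance.

In step 2, each summand has squared norm at most $2$. It suffices to choose each sign so that the new term has nonpositive inner product with the partial sum.

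In step 3, the perturbation is nonzero only between distinct groups, where it is at most $\eta$ in absolute value. So the entries of $F$ lie in $[0,1+\epsilon]$. Since $F^0\mathbf 1=k$,

$$\|F\mathbf 1-k\|_1\le\eta N^2h\sqrt{2h}=O(\Delta^{3/2}).$$

Thus Lemma 3 applies, with error $O(\Delta^{2-c/7})$. The advice consists of $k$, $\eta$, the vectors $\sigma_p$, and $F^0$ rounded to multiples of $1/n$. This rounding affects none of the estimates.

Put $\Lambda=\eta h^2=\Theta(\Delta^2/N^4)$. By the choice of $\Delta$, every $x\in[-1,1]^n$, with $\xi_p=\sigma_p^Tx/h$, satisfies

$$x^TBx=\Lambda\,\xi^TC\xi-\frac1{2m}\Bigl\|\sum_ik_ix_i\beta_i\Bigr\|^2\pm O(\Lambda/N). \tag{7}$$

Let $\xi^*$ be optimal and take $x=\sum_p\xi_p^*\sigma_p$. By step 2, the middle term of (7) is $O(N^2h)=O(\Lambda/N)$. Hence (1) gives

$$4mQ_{\rm opt}\ge\Lambda\bigl(\mathrm{opt}-O(1/N)\bigr).$$

The vector $x$ found in step 4 has $x^TBx\ge4mQ_{\rm opt}/(2R(n))$. The middle term of (7) is never positive, so

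$$\xi^TC\xi\ge\frac{\mathrm{opt}}{2R(n)}-O(1/N)\ge\frac{\mathrm{opt}}{3R(n)}.$$

Finally, $n\le\Delta^2=N^D$ with $D=2\lceil35/c\rceil$. The claim about advice follows from the last sentence of Lemma 5. ∎

## 4 Networks with Power-law Degree Sequences

### 4.1 The Degree Distribution

Fix $0<\gamma\le1$. A $P(\alpha,\gamma)$ network has $\lfloor e^\alpha/k^\gamma\rfloor$ vertices of each degree $k\ge1$, plus one more vertex of degree one if the degree sum would otherwise be odd. As in [1], the edges are arbitrary. We keep the floors, because in this range they change $m$ by a constant factor.

Put $\Delta=e^{\alpha/\gamma}$. The vertices split into *runs* $V_1,V_2,\dots$, where $V_j$ has one vertex of each degree $1,\dots,\lfloor\Delta j^{-1/\gamma}\rfloor$.

**Lemma 6:** For large $\alpha$, these sequences form a dense family with

$$\rho(t)=\lfloor t^{-\gamma}\rfloor,\qquad M=M(\gamma)=\tfrac12\zeta(2/\gamma)\in(\tfrac12,1).$$

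*Proof:* We have $1\le\rho(t)\le1/t$ and

$$\int_0^st\rho(t)\,dt=\tfrac12\sum_{j\ge1}\min(s,j^{-1/\gamma})^2. \tag{8}$$

Summing over the runs gives $n=O(\Delta\log\Delta)$, and gives (2) with error $O(\Delta^{-1}\log\Delta)$.

It remains to show that the sequences are graphic. Let $\theta=\operatorname{vol}(V_1)/2m$, and define

$$F^1_{ij}=\begin{cases}\theta\cdot\mathbf 1[k_i+k_j>\lfloor\Delta\rfloor]&\text{if }i,j\in V_1,\\ k_ik_j/2m&\text{otherwise.}\end{cases} \tag{9}$$

Row $i$ sums to $k_i$. Degrees outside $V_1$ are at most $\Delta/2$, so every entry is at most $1/(2M)+o(1)\le1-\eta_0$ for a constant $\eta_0>0$. Hence every set $T$ of $j$ vertices satisfies

$$\sum_{i\in T}k_i\le(1-\eta_0)j^2+\sum_{v\notin T}\min(k_v,(1-\eta_0)j)\le j(j-1)+\sum_{v\notin T}\min(k_v,j).$$

The second inequality is immediate when $j\ge1/\eta_0$. For smaller $j$, at least $1/\eta_0$ vertices outside $T$ have degree at least $j$, and each saves $\eta_0j$. The Erdős–Gallai theorem completes the proof. ∎

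### 4.2 The Critical Exponent

Write $\kappa(\gamma)$ for the value of $\kappa$ for this density. We use the numerical bounds

$$M(0.520)<0.5469,\qquad M(0.525)>0.5483. \tag{10}$$

To check them, sum six terms of $\zeta(z)$. By convexity, the rest lies between $\frac12 7^{-z}+\int_7^\infty u^{-z}du$ and $\int_{6.5}^\infty u^{-z}du$. Note also that $\rho=1$ on $(0.27,1]$ when $\gamma\le0.525$.

**Lemma 7:** $\kappa(0.520)>1$.

*Proof:* For $S\subseteq(0,1]$, put

$$\nu(S)=\int_S\rho,\qquad v(S)=\int_St\rho,\qquad b(S)=\int_St\rho\,\beta,$$

where $\beta$ is balanced and has height $\tau$. Partition $(0,1]$ into sets $L,I,H$. Since $\|b(H)+b(I)\|=\|b(L)\|\le v(L)$, we have $\langle b(H),b(I)\rangle\le v(L)^2/4$. Integrating the height bound over $H\times I$ gives

$$\tau\ge\frac{v(H)v(I)-v(L)^2/4}{M\,\nu(H)\,\nu(I)}. \tag{11}$$

Take $I=(8/25,14/15]$ and $H=(14/15,1]$. Then $v(H)=29/450$, $v(H)+v(I)=0.4488$, $v(L)=M-0.4488$, and $\nu(H)\nu(I)=46/1125$. By (10), the numerator of (11) is larger than $0.022363$ and the denominator is smaller than $0.022363$. ∎

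**Lemma 8:** $\kappa(\gamma_1)\le1$ for some $\gamma_1<0.525$.

*Proof:* Let

$$\Gamma=\frac1{18}\begin{pmatrix}0&1&13&18\\1&0&18&18\\13&18&18&18\\18&18&18&0\end{pmatrix},\quad \mu=\frac1{2496}\begin{pmatrix}891\\817\\788\\82.5\end{pmatrix},\quad y=\frac1{2496}\begin{pmatrix}697\\920\\2331\\2496\end{pmatrix}.$$

Then $\Gamma\mu=y$ and $\mu^Ty=3415415/2496^2=0.54821\ldots$. By (10), some $\gamma_1\in(0.520,0.525)$ has $M(\gamma_1)=\mu^Ty$. We work at this exponent.

We have $\Gamma=uv^T+vu^T-ww^T$ for

$$u=(1,1,1,0)^T,\qquad v=(\tfrac29,\tfrac12,\tfrac12,1)^T,\qquad w=(\tfrac23,1,0,0)^T.$$

So $\Gamma$ has only one positive eigenvalue. As $\mu^T\Gamma\mu=M>0$, the reverse Cauchy–Schwarz inequality shows that $yy^T-M\Gamma$ is positive semidefinite. Write it as the Gram matrix of $b_1,\dots,b_4$. Then $\|b_j\|\le y_j$ and $\sum_j\mu_jb_j=0$.

Let $\psi_j$ be the piecewise linear function with knots $0,y_1,\dots,y_4$ that equals $1$ at $y_j$ and $0$ at the other knots. Then $\sum_j\psi_j\le1$ and $\sum_jy_j\psi_j(t)=t$. Since $\rho=1$ on $[y_1,1]$, direct integration gives $\int\psi_j\rho=\mu_j$ for $j=2,3,4$. The same holds for $j=1$, because $\sum_jy_j\int\psi_j\rho=M=\mu^Ty$.

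Thus $\beta(t)=t^{-1}\sum_j\psi_j(t)b_j$ is a balanced configuration. It satisfies

$$W(s,t)=\sum_{i,j}\psi_i(s)\psi_j(t)\Gamma_{ij}\le1.\qquad∎$$

**Lemma 9:** The set $\{\gamma\in(0,1]:\kappa(\gamma)\le1\}$ is an interval $[\gamma_c,1]$ with $0.520<\gamma_c<0.525$. Moreover, $\kappa(\gamma)<1$ for $\gamma_c<\gamma\le1$.

*Proof:* Let $\gamma<\gamma'\le1$, with densities $\rho\le\rho'$ and masses $M<M'$. If $\beta$ is balanced for $\rho$ and has height $\tau$, then $(\rho/\rho')\beta$ is balanced for $\rho'$. The multiplier lies in $(0,1]$ and equals $1$ on $(1/2,1]$. The new height is therefore at most $\max\{\tau M/M',\,1/(2M')\}$. So $\kappa(\gamma)\le1$ implies $\kappa(\gamma')<1$.

Let $\gamma_c$ be the infimum of the set. Lemmas 7 and 8 place it in $[0.520,0.525)$. For $\gamma>\gamma_c$, Lemma 2 gives $\kappa_r(\gamma)\le1+8/r$. By (8), both $M$ and the weights $w_p$ are continuous in $\gamma$. Taking a limit of finite solutions gives $\kappa_r(\gamma_c)\le1+8/r$ for every $r$. Hence $\kappa(\gamma_c)\le1$, and in particular $\gamma_c\ne0.520$. ∎

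**Theorem 4:** Consider modularity maximization on $P(\alpha,\gamma)$ networks for a fixed $\gamma\in(0,1]$.

(a) If $\gamma<\gamma_c$, the problem has a PTAS.

(b) If $\gamma\ge\gamma_c$, it can be approximated within $O(\log n)$. For every $c_1<c_0$, it cannot be approximated within $(\log n)^{c_1}$ in polynomial time unless NP has quasi-polynomial-size circuits.

(c) If $\gamma>\gamma_c$ is rational, the lower bound in (b) holds unless NP is contained in quasi-polynomial time.

*Proof:* By Lemmas 6 and 9, Theorem 1 gives (a), and Theorem 2 gives the upper bound in (b). For the lower bound, apply Theorem 3 and Lemma 1(b), noting that $3(D\log N)^{c_1}\le(\log N)^{c_0}$ for large $N$. In case (c) we have $\kappa<1$, and the degree sequence of an integer scale can be computed by integer arithmetic. So no advice is needed. ∎

### 4.3 Limits of the Approximation Scheme

**Theorem 5:** For every rational $\gamma\in(0,1]$, it is NP-hard to find a division of a $P(\alpha,\gamma)$ network with modularity at least $(1-n^{-1/8})Q_{\rm opt}$. In particular, there is no fully polynomial approximation scheme unless P = NP.

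*Proof:* We reduce from correlation clustering, which is NP-hard [17]. Given symmetric signs $C_{pq}=\pm1$ for $p\ne q$, it asks for a partition maximizing $\sum_{p\ne q}C_{pq}\delta_{pq}$.

Double the number of elements by adding new ones whose signs are all $-1$. They are singletons in every optimal partition. Let $N$ be the new size. Every off-diagonal row sum is now nonpositive, so we can choose $C_{pp}\in[0,N]$ to make each row sum to zero.

Take $\Delta=N^{30}$ and the matrix $F^1$ of (9). On the upper half of the run $V_2$, its entries lie in $[\eta_1,1-\eta_1]$ for a rational constant $\eta_1>0$. Choose there $N$ disjoint sets $S_p$ of a common size $h=\Theta(\Delta/N)$, and put

$$F=F^1+\frac{\eta_1}{N}\sum_{p,q}C_{pq}\mathbf 1_{S_p}\mathbf 1_{S_q}^T.$$

This matrix has entries in $[0,1]$ and row sums $k_i$. Apply Lemma 3 with $\epsilon=n^{-1/4}$. Its bound also holds for $\sum_{i,j}(A-F)_{ij}\delta_{ij}$, as one sees by giving each community a random sign.

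For a division $\mathcal C$, let $u_p$ list the fractions of $S_p$ in the various communities. The matrix $F-kk^T/2m$ vanishes outside two diagonal blocks, on $V_1$ and on $\bigcup_pS_p$. Therefore

$$2mQ(\mathcal C)=\Phi(\mathcal C)+\frac{\eta_1h^2}{N}\sum_{p,q}C_{pq}\langle u_p,u_q\rangle\pm O(n^{15/8}),$$

where $\Phi$ depends only on how $V_1$ is divided. The first two terms can be maximized independently. So a division as in the theorem maximizes the sum over $p,q$ up to an error of

$$O(N^3\Delta^{-1/9})=O(N^{-1/3}).$$

This sum is convex in each $u_p$, because $C_{pp}\ge0$. We may therefore move the sets $S_p$, one at a time, entirely into single communities without decreasing it. The sum then equals $\operatorname{tr}C$ plus the integer value of a clustering. For large $N$ the error is less than one, so that clustering is optimal. ∎

## 5 Conclusions and Discussions

For $0<\gamma\le1$, the approximability of modularity in $P(\alpha,\gamma)$ networks changes once, at $\gamma_c=0.52\ldots$. Below this exponent, the logarithmic guarantee of Dinh and Thai improves to an approximation scheme. From this exponent on, their reduction to quadratic programming loses only a constant factor, up to polynomial changes in size and the advice in Theorem 3. The remaining gap between $(\log n)^{c_1}$ and $\log n$ is the gap for MaxQP itself.

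We have not found a closed form for $\gamma_c$. Its numerical value depends on rounding the degree counts down. Other conventions may give other densities, and Theorems 1–3 cover them whenever they form a dense family. It would be interesting to know whether $\kappa\le1$ can be characterized by explicit inequalities extending (11), in the manner of the Erdős–Gallai theorem.

## References

[1] T. N. Dinh and M. T. Thai, "Community detection in scale-free networks: Approximation algorithms for maximizing modularity," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 6, 2013.

[2] W. Aiello, F. Chung, and L. Lu, "A random graph model for massive graphs," *Proc. STOC*, 2000.

[3] U. Brandes et al., "On modularity clustering," *IEEE Trans. Knowl. Data Eng.*, vol. 20, no. 2, 2008.

[4] B. DasGupta and D. Desai, "On the complexity of Newman's community finding approach for biological and social networks," *J. Comput. Syst. Sci.*, vol. 79, no. 1, 2013.

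[5] T. N. Dinh, X. Li, and M. T. Thai, "Network clustering via maximizing modularity: Approximation algorithms and theoretical limits," arXiv:1602.01016.

[6] Y. Kawase, T. Matsui, and A. Miyauchi, "Additive approximation algorithms for modularity maximization," arXiv:1601.03316.

[7] D. García-Soriano and A. Miyauchi, "Hermite brings a laptop: Analyzing Frieze-Jerrum rounding yields improved approximations for clustering problems," arXiv:2609.35453.

[8] V. Agdur, N. Kamčev, and F. Skerman, "Universal lower bound for community structure of sparse graphs," arXiv:2307.07271.

[9] M. Bolla, B. Bullins, S. Chaturapruek, S. Chen, and K. Friedl, "When the largest eigenvalue of the modularity and normalized modularity matrix is zero," arXiv:1305.2147.

[10] C. McDiarmid and F. Skerman, "On graphs with modularity zero or near-zero," arXiv:2311.06875.

[11] F. Klimm, N. S. Jones, and M. T. Schaub, "Modularity maximisation for graphons," arXiv:2101.00503.

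[12] L. Gishboliner, "Modifying a graph's degree sequence and the testability of degree sequence properties," arXiv:2009.12697.

[13] M. Charikar and A. Wirth, "Maximizing quadratic programs: Extending Grothendieck's inequality," *Proc. FOCS*, 2004.

[14] S. Arora, E. Berger, E. Hazan, G. Kindler, and M. Safra, "On non-approximability for quadratic programs," *Proc. FOCS*, 2005.

[15] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[16] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, vol. 35, 2006.

[17] N. Bansal, A. Blum, and S. Chawla, "Correlation clustering," *Machine Learning*, vol. 56, 2004.

[18] D. R. Karger and M. S. Levine, "Finding maximum flows in undirected graphs seems easier than bipartite matching," *Proc. STOC*, 1998.
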